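# Quantum Local Differential Privacy, Coherent Statistical Queries and Counterfeiting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Locally private measurements have the same learning power as quantum statistical queries. We determine the power of general locally private protocols, in which $n$ users exchange quantum messages with a curator over $t$ rounds and may act repeatedly on the same copy of their state. We require $(\varepsilon,\delta)$-privacy against adversaries entangled with the data. For constant $\varepsilon>0$, and allowing any $\delta\ll 1/(n\log^2 t)$, these protocols are polynomially equivalent to algorithms making operator-valued statistical queries. We deduce that a class of $2^{\mathrm{poly}(m)}$ pure $m$-qubit states is privately learnable in polynomially many rounds if and only if it is insecure as quantum money: one copy and polynomially many verification queries yield two copies with inverse-polynomial probability. We also characterize learnability by a variance parameter, and show that every state 2-design is hard for both tasks. Our results count queries and rounds, and do not bound running time.

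## 1 Introduction

An unknown quantum state from a finite class $\mathcal C$ can often be identified from very few copies. For pure states and constant accuracy, $O(\log|\mathcal C|)$ copies suffice. The problem changes when each copy belongs to an individual who does not trust the learner. We ask which classes remain learnable when the individuals may use any quantum protocol that protects their privacy.

**Statistical query model.** A statistical query learner [1] sees only approximate expectation values. In the quantum statistical query (QSQ) model [2], it chooses an observable $M$ and receives an estimate of $\mathrm{Tr}(M\rho)$. QSQ lower bounds usually show that every observable has small variance over the class, as happens for state 2-designs [3]. Classically, a statistical dimension characterizes the query complexity [4].

**Differential privacy.** In the local model, each user protects her own data from the curator. Classical local learning is equivalent to statistical query learning [5], and a small additive privacy parameter $\delta$ gives noninteractive protocols no extra power [6]. Building on [7], Angrisani and Kashefi [8] proved the equivalence for private measurements of fresh copies of a state. They asked what happens when the same copy is probed adaptively, and whether interactive private learning can exceed the QSQ model.

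Private channels with quantum outputs were studied in [9], and they break entanglement when $\varepsilon\le\ln\frac d{d-1}$ in dimension $d$ [10]. Li, Guan and Ying [11] showed that privacy on unentangled inputs can fail completely against an entangled adversary, and proposed a stronger definition. We adopt its interactive, approximate version. Quantum interaction also helps honest parties in two-party differential privacy [12].

**Quantum money.** A counterfeiter holds one copy of $|\psi\rangle$ and may query a verifier that recognizes this state. Haar-random states [13, 14] and subspace states [15] resist such attacks. On the other hand, a counterfeiter can estimate expectation values without losing her copy, by state restoration [16] or protective measurement [17, 18]. She can therefore run any QSQ learner.

**Our contribution.** We introduce the *coherent* QSQ oracle, which applies an operator-valued expectation to the learner's quantum memory. We prove the following results.

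- Coherent queries and private protocols simulate each other with polynomial overhead, independently of the dimension (Theorems 1 and 2). A protocol with $n$ users and $t$ rounds is simulated with $\mathrm{poly}(t,e^\varepsilon,1/\beta)$ queries and error $\beta+O(\sqrt{n\delta}\log(2t/n))$. The resulting range of $\delta$ is optimal up to logarithmic factors.
- In this range, a class of $2^{\mathrm{poly}(m)}$ pure $m$-qubit states is privately learnable if and only if it can be counterfeited (Theorems 3 and 4).
- A variance parameter determines the coherent query complexity of learning a finite class, up to a polynomial that also involves $\log|\mathcal C|$ and a factor two in the accuracy (Theorem 5).
- Every 2-design in dimension $d$ needs $\Omega(\sqrt d)$ verification queries to counterfeit from one copy, which is optimal. It is also hard to learn privately in the range above (Theorem 6).

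Theorem 1 uses the weak couplings familiar from [18, 19]. The main work is Theorem 2. Its proof uses the duality of quantum strategies [20], estimates in the style of the quantum union bound [21], and singular value amplification [22].

## 2 Preliminaries

All spaces are finite-dimensional. We write $\|\cdot\|$ for the Euclidean and operator norms, and omit identity tensor factors. A *contraction* is an operator of norm at most one. The distance between states is $\frac12\|\rho-\sigma\|_1$.

### 2.1 Quantum computing

The unknown state $\rho$ lives on a register $A$, and $|\psi\rangle\in A\otimes A'$ denotes a purification. For $K:A\otimes R\to A\otimes R'$, define
$$K[\rho]:=\mathrm{Tr}_A(K\rho)=\langle\psi|K|\psi\rangle ,$$
an operator from $R$ to $R'$ of norm at most $\|K\|$. A *block* of a unitary is obtained by initializing some registers to $|0\rangle$ and projecting some output registers onto $|0\rangle$.

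**Fact 1** (Uniform amplification [22]). *Let $\gamma>1$ and $0<\eta<1/2$. There is a circuit with $O(\frac\gamma\eta\log\frac\gamma\eta)$ calls to $U$ and $U^\dagger$ that has a block within $\eta$ of $\gamma Z$ whenever a specified block $Z$ of $U$ satisfies $\|\gamma Z\|\le1-\eta$.*

**Fact 2** (Fidelity estimation [23]). *The fidelities of a state with $N$ given pure states can all be estimated to within $\eta$, with probability $1-\beta$, from $O(\log(2N/\beta)/\eta^2)$ copies.*

### 2.2 Quantum statistical queries

The ordinary QSQ oracle receives a Hermitian contraction $M$ and a tolerance $\tau$, and returns a number within $\tau$ of $\mathrm{Tr}(M\rho)$.

**Definition 1** (Coherent QSQ oracle). *A coherent query is a Hermitian contraction $H$ on $A\otimes R$, where $R$ is the learner's workspace. The oracle applies $e^{-iH[\rho]}$ to $R$. A coherent algorithm is a circuit of such queries and of unitaries independent of $\rho$, with a designated output register.*

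Inverse, controlled and adaptive queries are obtained by suitable choices of $H$. Phase estimation with $H=M\otimes|1\rangle\langle1|$ recovers the ordinary oracle.

Fix a size parameter $\lambda\ge2$. Call a contraction $Z=Z(\rho)$ *implementable* if, for every $\eta\in(0,1)$, some circuit with $\mathrm{poly}(\lambda,1/\eta)$ queries has a block within $\eta$ of $Z(\rho)$ for all $\rho$. We nest the following rules only to bounded depth, so all our polynomials are absolute.

**Lemma 1.**

1. *$K[\rho]$ is implementable for every fixed contraction $K$.*
2. *Adjoints of implementable operators are implementable. So are products of at most $\lambda$ of them, and linear combinations of at most $\lambda$ of them with coefficients of $\ell_1$-norm at most one.*
3. *If $Z$ is implementable, $0\le\gamma\le\lambda$, and $\|\gamma Z\|\le1$ for all $\rho$, then $\gamma Z$ is implementable.*
4. *If $G$ is implementable and $\mathbb I/\lambda\le G\le\mathbb I$ for all $\rho$, then $(\lambda G)^{-1/2}$ is implementable.*

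*Proof.* Item 2 is the standard arithmetic of blocks [22]. For item 3, implement $Z$ to within $\eta/\lambda$ and multiply the block by $\gamma\frac{1-\eta}{1+\eta}$, using Fact 1 if this factor exceeds one. The error is $O(\eta)$.

For item 1, pad $K$ to a square matrix and let $H=K\otimes|1\rangle\langle0|+K^\dagger\otimes|0\rangle\langle1|$. Then $i\langle1|e^{-i\eta H[\rho]}|0\rangle=\eta K[\rho]+O(\eta^2)$, and we amplify in the same way.

For item 4, write $G^{-1/2}=\sum_k\binom{2k}k4^{-k}(\mathbb I-G)^k$. The sum of the first $\lceil\lambda\ln(\lambda/\eta)\rceil$ terms has error at most $\eta$ and norm at most $\sqrt\lambda$. Apply items 2 and 3 to it. □

### 2.3 Quantum differential privacy

A user's *strategy* is a finite sequence of channels. In each round she receives a register, acts on it together with her private memory, and returns a register. Her memory is initially the data register $A$, and she never receives a fresh copy.

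**Definition 2** (Private strategy). *A strategy is $(\varepsilon,\delta)$-private, for $\varepsilon\ge0$ and $\delta\in[0,1]$, if every adversary interacting with it satisfies*
$$\Pr[\text{accept}\mid\xi]\le e^\varepsilon\Pr[\text{accept}\mid\xi']+\delta$$
*for all initial states $\xi,\xi'$ of $A$ and the adversary's register that have the same marginal on the latter.*

This includes adaptive sequences of the trivial measurements of [8] on one copy, with parameters summing to at most $\varepsilon$. Indeed, the POVM element of each transcript then lies between $a\mathbb I$ and $e^\varepsilon a\mathbb I$ for some $a\geq0$.

**Definition 3** (QLDP protocol). *An $(\varepsilon,\delta)$-QLDP protocol consists of $n$ users with $(\varepsilon,\delta)$-private strategies and a quantum curator. The input is $\rho^{\otimes n}$. There are $t\ge n$ rounds in total, each with one user, in a fixed order. The curator then outputs a register. The leakage of the protocol is*
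$$\Delta:=\sqrt{2n\delta}\,\bigl(2+\ln(t/n)\bigr).$$

A classically adaptive order can be replaced by a cyclic one at the cost of a factor $n$ in $t$.

After purification, a strategy with $r$ rounds consists of isometries $V_1,\dots,V_r$ with memories $M_0=A,M_1,\dots,M_r$. For basis states $x$ and $y$ of the incoming and outgoing messages, put $V_j^{xy}=\langle y|V_j|x\rangle$. Define
$$\mathsf T_j|a,x_1,y_1,\dots,x_j,y_j\rangle=V_j^{x_jy_j}\cdots V_1^{x_1y_1}|a\rangle,\qquad J_j=\mathsf T_j^\dagger\mathsf T_j .$$
Tracing out $y_j$ from $J_j$ gives $J_{j-1}\otimes\mathbb I$. Against a purified adversary, the joint state after $j$ rounds is $\mathsf T_ju_j$, for a vector $u_j$ that depends only on the adversary. We call $J_r$ the *Gram matrix* of the strategy. Up to transposition, it is the representation used in [20].

**Fact 3** (Duality of strategies [20]). *For fixed data and message spaces, the Gram matrices form a compact convex set containing a positive definite matrix. If $E\ge0$ and $\mathrm{Tr}(EJ)\le1$ for all Gram matrices $J$, then some adversary, who also supplies $A$, accepts each strategy with probability $\mathrm{Tr}(EJ)$.*

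### 2.4 Learning and counterfeiting

**Definition 4** (Learning). *An algorithm learns a finite class $\mathcal C$ to error $\alpha$ if, for every $\rho\in\mathcal C$, it names a member of $\mathcal C$ within distance $\alpha$ of $\rho$ with probability at least $2/3$.*

**Definition 5** (Single-copy algorithm). *The verification oracle is $O=\mathbb I-2|\psi\rangle\langle\psi|\otimes\Pi$, where $\Pi$ projects a control qubit of $R$ onto $|1\rangle$. A single-copy algorithm with $T$ queries applies*
$$W=U_TOU_{T-1}\cdots OU_0$$
*to $|\psi\rangle|0\rangle_R$, where the $U_j$ are fixed unitaries on $A\otimes R$. For pure $\rho$ we take $A'$ trivial. The counterfeiting probability is then $\|\langle\psi|_A\langle\psi|_BW|\psi\rangle|0\rangle\|^2$, where $B$ is a designated part of $R$.*

Any register of the right dimension can be verified by first swapping it with $A$.

## 3 The equivalence

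The results of this section hold for all states $\rho$, pure or mixed, and for classical or quantum outputs.

**Theorem 1** (Simulation of coherent algorithms). *Let $\mathcal A$ be a coherent algorithm with $q\geq1$ queries, and let $n$ be a positive multiple of $q$.*

1. *A protocol with $n$ users and one round per user reproduces the output of $\mathcal A$ to within $q\sqrt{2/n}$. For every $\varepsilon>0$ it is $(\varepsilon,\delta)$-QLDP with $\delta=4(1+1/\varepsilon)q^2/n^2$.*
2. *A single-copy algorithm with $n$ queries produces, to within the same distance, the product of $|\psi\rangle\langle\psi|$ and the output of $\mathcal A$.*

*Proof.* Let $\theta=q/n$ and split each query $H$ into $1/\theta$ steps. In each step, the curator sends her workspace to a new user, who applies $e^{-i\theta H}$ and returns it. Taylor's formula gives
$$\|(e^{-i\theta H})[\rho]-e^{-i\theta H[\rho]}\|\le\theta^2 .$$
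Let $|\phi\rangle$ be the final vector of $\mathcal A$. The purified protocol has overlap at least $1-n\theta^2$ with $|\psi\rangle^{\otimes n}|\phi\rangle$, which gives the stated distance.

Replacing a user's unitary by the identity changes the square root of any acceptance probability by at most $\theta$. After this replacement, $\xi$ and $\xi'$ give the adversary the same view. The original acceptance probabilities therefore satisfy
$$P\le(\sqrt{P'}+2\theta)^2\le(1+\varepsilon)P'+4(1+1/\varepsilon)\theta^2 .$$

For item 2, use the same copy in all steps. After each step, record in a fresh qubit whether $AA'$ is in the state $|\psi\rangle$, which costs one query. The branch in which all tests pass has the overlap computed above. □

**Theorem 2** (Simulation of QLDP protocols by coherent algorithms). *Consider an $(\varepsilon,\delta)$-QLDP protocol with $t$ rounds and leakage $\Delta$, and let $\beta\in(0,1)$. A coherent algorithm with $\mathrm{poly}(t,e^\varepsilon,1/\beta)$ queries reproduces its output to within $\Delta+\beta$, for every $\rho$.*

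After each round, we will test that the user's memory is still obtained by applying a known bounded operator to an untouched $|\psi\rangle$ and an auxiliary register. A union bound over these tests would cost $t\delta$. The next two lemmas show that all the tests on one user together cost only about $\delta$.

Fix a private strategy, and shrink each $M_j$ to the range of $\mathsf T_j$. Its *dummy* strategy sets $A$ aside and runs on $|0\rangle$ instead. It has memory $A\otimes M_j$, isometries $V_j^0=\mathbb I_A\otimes V_j$, and $\mathsf T^0_j|a,h\rangle=|a\rangle\otimes\mathsf T_j|0,h\rangle$ for every message history $h$.

**Lemma 2.** *There is a third strategy, denoted by the superscript $1$, such that $J_j\le e^\varepsilon J_j^0+\delta J_j^1$ for $0\le j\le r$.*

*Proof.* By taking partial traces, it suffices to treat $j=r$. The Hermitian matrices dominated by $\delta J'$ for some Gram matrix $J'$ form a closed convex set. Suppose that $J_r-e^\varepsilon J_r^0$ lies outside it. The set is closed under subtracting positive matrices, so a separating functional is given by a nonzero $E\ge0$ with
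$$\mathrm{Tr}\,E(J_r-e^\varepsilon J_r^0)>\delta\max_{J'}\mathrm{Tr}(EJ').$$
Normalize the maximum to one. The adversary of Fact 3 then violates Definition 2, with $\xi'$ obtained from $\xi$ by resetting $A$ to $|0\rangle$. □

**Lemma 3.** *Let $L\ge1$ be an integer and $\kappa=L^{-3}$. There are operators $C_j:A\otimes B_j\to M_j$, independent of $\rho$, with $\|C_j\|^2\le e^\varepsilon$ and the following property. Put*
$$X_j=C_j(|\psi\rangle\otimes\mathbb I_{B_j}):B_j\to M_j\otimes A',\qquad Q_j=\kappa(X_jX_j^\dagger+\kappa)^{-1}.$$
*Run the strategy on $|\psi\rangle$ against an adversary who starts in a pure state, applies isometries and never touches $A'$. Fix $p\in[0,1]$ and apply $\mathbb I-pQ_j$ after each round $j$. Then the vectors $\Theta_j^-$ just before these applications satisfy*
$$\|Q_j^{1/2}\Theta_j^-\|\le c_j+2j/L$$
*for some numbers $c_j\geq0$ with $c_j^2\le\delta$ and $p\sum_jc_j^2\le\delta$.*

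*Proof.* **Construction.** Let $\mathsf T_j^+u=e^{\varepsilon/2}\mathsf T_j^0u\oplus\sqrt\delta\,\mathsf T_j^1u$ and $V_j^+=V_j^0\oplus V_j^1$. Let $N_j$ be the range of $\mathsf T_j^+$, with projector $\Pi_j$. By Lemma 2, the rule $F_j\mathsf T_j^+=\mathsf T_j$ defines a contraction $F_j$ from $N_j$ onto $M_j$. From the definition of the maps $\mathsf T$, the operator $(V_j^+)^{xy}$ sends $N_{j-1}$ into $N_j$, and
$$F_j(V_j^+)^{xy}=V_j^{xy}F_{j-1}\quad\text{on }N_{j-1}.\tag{1}$$

Since $F_j$ is onto, its polar decomposition is $F_j=S_jW_j$ with $0\le S_j\le\mathbb I$ and $W_jW_j^\dagger=\mathbb I$. Divide $[0,1]$ into $L$ equal intervals, and let $P_{j1},\dots,P_{jL}$ be the corresponding spectral projectors of $S_j$. Set $B_j=M_j\otimes\mathbb C^L$ and
$$D_jv=e^{\varepsilon/2}F_j\Pi_j(v\oplus0),\qquad C_j=\sum_lP_{jl}D_j\otimes\langle l| .$$
Then $C_jC_j^\dagger=\sum_lP_{jl}D_jD_j^\dagger P_{jl}\le e^\varepsilon\mathbb I$. Likewise, $X_jX_j^\dagger$ is block diagonal with respect to the $P_{jl}$. Since $S_j$ is within $1/(2L)$ of a linear combination of these projectors,
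$$\|[Q_j,S_j]\|\le1/L,\qquad\|[Q_j^{1/2},S_j]\|\le1/L.\tag{2}$$

**The run without tests.** Absorb the adversary's isometries into $V_j$ and $V_j^+$. Let $\Psi_j,\Phi_j,\Gamma_j$ be the joint states for the real, dummy and third strategies. Then
$$\Psi_j=D_j\Phi_j+F_jg_j,\qquad g_j:=\Pi_j(0\oplus\sqrt\delta\,\Gamma_j),\qquad\|g_j\|^2\le\delta.\tag{3}$$
The dummy run leaves $AA'$ untouched, so $\Phi_j=|\psi\rangle\otimes\Phi_j'$ and $D_j\Phi_j=X_j(\Phi_j'\otimes\sum_l|l\rangle)$. As $\|Q_j^{1/2}X_j\|\le\sqrt\kappa$, we get
$$\|Q_j^{1/2}D_j\Phi_j\|\le\sqrt{\kappa L}=1/L.\tag{4}$$

For any joint vector $z$ with $\Pi_{j-1}z=z$, we have $\Pi_jV_j^+z=V_j^+z$, and hence
$$\langle V_j^+z,g_j\rangle=\langle V_j^+z,0\oplus\sqrt\delta\,\Gamma_j\rangle=\langle z,g_{j-1}\rangle .$$
Thus the increment $d_j:=g_j-V_j^+g_{j-1}$ is orthogonal to every such $V_j^+z$. In particular, $\|g_j\|^2=\|g_{j-1}\|^2+\|d_j\|^2$.

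**The run with tests.** Put $Q_j'=W_j^\dagger Q_jW_j$, a positive contraction on $N_j\otimes A'$. Define
$$z_0=g_0,\quad w_j=V_j^+z_{j-1}+d_j,\quad z_j=(\mathbb I-pQ_j')w_j,\quad c_j=\|Q_j^{1/2}W_jw_j\| .$$
By orthogonality, $\|w_j\|^2=\|z_{j-1}\|^2+\|d_j\|^2$. Also, $\|z_j\|^2\le\|w_j\|^2-pc_j^2$. Summing these relations gives
$$c_j^2\le\|w_j\|^2\le\|g_j\|^2\le\delta,\qquad p\sum_jc_j^2\le\|g_r\|^2\le\delta .$$

Let $\Theta_j=(\mathbb I-pQ_j)\Theta_j^-$ and $\Theta_0=\Psi_0$. We show by induction that $\Theta_j$ is within $2j/L$ of $D_j\Phi_j+F_jz_j$. The case $j=0$ is (3). By (1) and (3),
$$V_j(D_{j-1}\Phi_{j-1}+F_{j-1}z_{j-1})=\Psi_j+F_jV_j^+(z_{j-1}-g_{j-1})=D_j\Phi_j+F_jw_j .$$
So $\Theta_j^-$ is within $2(j-1)/L$ of $D_j\Phi_j+F_jw_j$. By (4), the test moves $D_j\Phi_j$ by at most $1/L$. Since $Q_jF_j-F_jQ_j'=[Q_j,S_j]W_j$, it maps $F_jw_j$ to within $1/L$ of $F_jz_j$. This completes the induction.

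Finally, (2) gives $\|Q_j^{1/2}F_jw_j\|\le c_j+1/L$. Together with (4) and the approximation of $\Theta_j^-$, this proves the lemma. □

*Proof of Theorem 2.* Purify the protocol and apply Lemma 3 to each user, with $L=\lceil12t^{3/2}/\beta\rceil$. Index the rounds globally by $s=1,\dots,t$. Let $V_s$ be the isometry of round $s$, including the curator's operations, and let $Q_s$ be the test of the active user. Starting from the initial vector of the protocol, define
$$\Theta_s^p=(\mathbb I-pQ_s)V_s\Theta_{s-1}^p,\qquad\ell(p)^2=\sum_s\|Q_s^{1/2}V_s\Theta_{s-1}^p\|^2 .$$
The true final vector is $\Theta_t^0$.

**The tests barely change the final vector.** Fix a user. Extend every other user's test $\mathbb I-pQ_s$ to an isometry that records failure in a fresh qubit. The rest of the protocol is then an adversary as in Lemma 3. Projecting the fresh qubits onto success commutes with the fixed user's tests and only decreases norms. Summing over users, we obtain
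$$\ell(p)\le\sqrt{\min\{t\delta,\,n\delta/p\}}+2t^{3/2}/L.\tag{5}$$

Take a unit vector $\chi_t$ and set $\chi_{s-1}=V_s^\dagger(\mathbb I-pQ_s)\chi_s$. Then $\|\chi_{s-1}\|^2\le\|\chi_s\|^2-p\|Q_s^{1/2}\chi_s\|^2$, so $\sum_s\|Q_s^{1/2}\chi_s\|^2\le1/p$. By the product rule and Cauchy–Schwarz,
$$\Bigl|\Bigl\langle\chi_t,\frac{d}{dp}\Theta_t^p\Bigr\rangle\Bigr|=\Bigl|\sum_s\langle\chi_s,Q_sV_s\Theta_{s-1}^p\rangle\Bigr|\le\frac{\ell(p)}{\sqrt p}.$$
Integrating over $p\in(0,1]$, and splitting (5) at $p=n/t$, gives
$$\|\Theta_t^1-\Theta_t^0\|\le\gamma:=\sqrt{n\delta}\,\bigl(2+\ln(t/n)\bigr)+4t^{3/2}/L .$$
Moreover, $1-\|\Theta_t^1\|^2\le2\ell(1)^2\le\gamma^2$. Hence
$$\mathrm{Re}\langle\Theta_t^0,\Theta_t^1\rangle\ge1-\gamma^2.\tag{6}$$

**The tested run is implementable.** For each user and each of her rounds $j\geq1$, define the contraction
$$Y_j=X_j(X_j^\dagger X_j+\kappa)^{-1/2},$$
so that $Y_jY_j^\dagger=\mathbb I-Q_j$. For $j=0$, take $B_0=\mathbb C$, $C_0=\mathbb I_A$ and $X_0=Y_0=|\psi\rangle$. If round $s$ is the $j$-th round of its user, let $Z_s=Y_j^\dagger V_sY_{j-1}$. This contraction acts on the curator's register and on that user's register $B_{j-1}$. By induction on the rounds,
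$$\Theta_t^1=YZ_t\cdots Z_1|0\rangle,$$
where $Y$ is the tensor product of the users' last operators $Y_j$.

The state $\rho$ enters $Z_s$ only through operators of the forms
$$X_j^\dagger X_j=(C_j^\dagger C_j)[\rho],\qquad X_j^\dagger V_sX_{j-1}=(C_j^\dagger V_sC_{j-1})[\rho].$$
Use Lemma 1 with $\lambda=\mathrm{poly}(t,e^\varepsilon,1/\beta)$. By items 1, 2 and 4, a known inverse-polynomial multiple of $Z_s$ is implementable. Since $\|Z_s\|\le1$, item 3 shows that $Z_s$ is implementable. So is the product $Z_t\cdots Z_1$.

The simulator runs a circuit for this product with error $\eta=\beta^2/8$ and returns the curator's output register, without postselection. For the analysis, extend $Y$ to an isometry and apply it to the simulator's final vector. This does not affect the output. By (6), the result has overlap at least $1-\gamma^2-\eta$ with $\Theta_t^0$, padded with zero ancillas. The outputs are therefore within $\sqrt{2(\gamma^2+\eta)}\le\Delta+\beta$. □

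**Theorem 3** (Simulation of single-copy algorithms by coherent algorithms). *For every single-copy algorithm $W$ with $T$ queries, the operator $\langle\psi|W|\psi\rangle$ is implementable to within $\eta$ with $\mathrm{poly}(T,1/\eta)$ coherent queries.*

In particular, an algorithm that returns its copy intact can be simulated without any copy.

*Proof.* Define strictly lower triangular block matrices $S$ and $Z$ by
$$S_{jk}=(U_{j-1}\cdots U_k)[\rho],\qquad Z_{jk}=\langle\psi|U_{j-1}O\cdots OU_k|\psi\rangle\qquad(0\le k<j\le T+1).$$
Their entries are contractions, so both have norm at most $T+1$. Expand each $O$ in $Z_{jk}$ and group the terms by their leftmost projector. This gives
$$Z_{jk}=S_{jk}-2\sum_{k<l<j}S_{jl}\Pi Z_{lk}.$$
With $G=\mathbb I+2S\Pi$, this reads $GZ=S$. It follows that $G(\mathbb I-2Z\Pi)=\mathbb I$, so $\|G\|$ and $\|G^{-1}\|$ are at most $2T+3$.

Both $S$ and $G$ have the form $K[\rho]$ with $\|K\|\le2T+3$. By Lemma 1, a known inverse-polynomial multiple of $Z=(G^\dagger G)^{-1}G^\dagger S$ is implementable. Select the entry $Z_{T+1,0}=\langle\psi|W|\psi\rangle$ and amplify it by item 3. □

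## 4 Implications for quantum local learning

The three simulations identify the privately learnable classes.

**Theorem 4** (Private learning and counterfeiting). *For each $m$, let $\mathcal C_m$ be a class of at most $2^{\mathrm{poly}(m)}$ pure $m$-qubit states. The following are equivalent.*

1. *$\mathcal C_m$ is learnable to error $1/2$ by a QLDP protocol with $t,e^\varepsilon\le\mathrm{poly}(m)$ and $\Delta\le1/5$.*
2. *For every $\alpha\in(0,1)$ there is $n_0=\mathrm{poly}(m,1/\alpha)$ with the following property. For all $\varepsilon\in(0,1]$ and $n\ge n_0$, the class $\mathcal C_m$ is learnable to error $\alpha$ by an $(\varepsilon,n_0/(\varepsilon n^2))$-QLDP protocol with at most $n$ users and one round per user.*
3. *For every $\alpha\in(0,1)$, the class $\mathcal C_m$ is learnable to error $\alpha$ with $\mathrm{poly}(m,1/\alpha)$ coherent queries.*
4. *A single-copy algorithm with $\mathrm{poly}(m)$ queries counterfeits every state of $\mathcal C_m$ with probability at least $1/\mathrm{poly}(m)$.*

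*Proof.* Assume item 4, with counterfeiter $W$ and probability at least $p$. The swap operator satisfies $\mathrm{SWAP}_{AB}[\rho]=|\psi\rangle\langle\psi|_B$. By Lemma 1 and Theorem 3, the product $|\psi\rangle\langle\psi|_B\cdot\langle\psi|W|\psi\rangle$ is implementable. It maps $|0\rangle$ to $|\psi\rangle_B\otimes u$ with $\|u\|^2\ge p$.

Implement it with error $\eta\le\sqrt p/2$ and measure the ancillas. With probability at least $p/4$ they are all zero, and $B$ is then within $2\eta/\sqrt p$ of $\rho$. By Fact 2, $N=O(\log(2|\mathcal C_m|)/\alpha^4)$ copies estimate all fidelities with members of $\mathcal C_m$ to within $\alpha^2/2$. The member with the largest estimate is within distance $\alpha$.

Taking $\eta=\sqrt p/(100N)$ and $O(N/p)$ repetitions gives a learner with $q=\mathrm{poly}(m,1/\alpha)$ queries and success probability $9/10$. This proves item 3. Item 2 follows from Theorem 1 with $n_0=100q^2$, after rounding $n$ down to a multiple of $q$.

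Item 2 implies item 1 by taking $\alpha=1/2$, $\varepsilon=1$ and $n=200n_0$.

Item 1, through Theorem 2 with $\beta=1/20$, gives a coherent algorithm that reaches error $1/2$ with probability at least $5/12$. So does item 3. Simulate it on a single copy to within $1/12$ by Theorem 1, and prepare the hypothesis in $B$. A successful hypothesis has fidelity at least $3/4$. The counterfeiting probability is thus at least $\frac5{12}\cdot\frac34-\frac1{12}>\frac15$, which proves item 4. □

We next give a criterion for learnability. Let $\mu$ be a finitely supported distribution on states, with mean $\sigma$. Define
$$\Lambda(\mu)=\max\Bigl\{\mathbb E_{\rho\sim\mu}\sum_a|\mathrm{Tr}\,K_a(\rho-\sigma)|^2:\ \sum_aK_a^\dagger K_a\le\mathbb I\Bigr\}.$$
Call $\mu$ *$\alpha$-spread* on $\mathcal C$ if it is supported on $\mathcal C$ and every closed ball of radius $\alpha$ centered in $\mathcal C$ has mass at most $1/2$. Let $\Lambda_\alpha(\mathcal C)$ be the infimum of $\Lambda(\mu)$ over such $\mu$, or $1$ if there are none. The following is a counterpart of the classical characterization in [4].

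**Theorem 5** (Variance criterion). *Let $\mathcal C$ be a finite class of pure or mixed states. Learning it to error $\alpha$ requires at least $1/(6\sqrt{\Lambda_\alpha(\mathcal C)})$ coherent queries. It can be learned to error $2\alpha$ with $\mathrm{poly}(\log|\mathcal C|,1/\Lambda_\alpha(\mathcal C))$ coherent queries.*

*Proof.* For a query $H$ and a fixed unit vector $y$, the operators $K_a=\langle a|H|y\rangle$ satisfy $\sum_aK_a^\dagger K_a\le\mathbb I$. Hence $\mathbb E\|(H[\rho]-H[\sigma])y\|^2\le\Lambda(\mu)$. We also have
$$e^{-iH[\rho]}-e^{-iH[\sigma]}=-i\int_0^1e^{-i(1-u)H[\rho]}(H[\rho]-H[\sigma])e^{-iuH[\sigma]}\,du .$$
Replace the $q$ queries one at a time, always running the earlier ones on $\sigma$. The final vectors then satisfy
$$\mathbb E\|\phi_\rho-\phi_\sigma\|\le q\sqrt{\Lambda(\mu)}.\tag{7}$$
If $\mu$ is $\alpha$-spread, the run on $\sigma$ names a state close to $\rho$ with average probability at most $1/2$. This proves the lower bound.

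For the upper bound, write $\Lambda=\Lambda_\alpha(\mathcal C)$ and maintain a set of candidates, initially $\mathcal C$. Call a pair of candidates *far* if their distance exceeds $2\alpha$. If there is no far pair, output any candidate. Otherwise, let $\mu$ be the distribution of a random member of a uniformly random far pair. It is $\alpha$-spread.

Take operators $K_a$, $a\ge1$, attaining $\Lambda(\mu)$, and put $v(\rho)=\sum_a\mathrm{Tr}(K_a\rho)|a\rangle$. These vectors have norm at most one. For the true state $\rho$, we have $\mathbb E_{\rho'\sim\mu}\|v(\rho')-v(\rho)\|^2\ge\Lambda$. So the candidates with $\|v(\rho')-v(\rho)\|^2\ge\Lambda/2$ have mass at least $\Lambda/8$.

One query with $H=\frac12\sum_a(K_a\otimes|a\rangle\langle0|+K_a^\dagger\otimes|0\rangle\langle a|)$ prepares
$$\phi_v=\cos(\|v\|/2)|0\rangle-i\sin(\|v\|/2)\,v/\|v\|,\qquad v=v(\rho).$$
The off-diagonal part of the first column of its density matrix is $-\frac i2\sin(\|v\|)\,v/\|v\|$. The map $v\mapsto\sin(\|v\|)\,v/\|v\|$ is the gradient of $-\cos\|v\|$, whose Hessian is at least $\cos1>1/2$ on the unit ball. Hence the distance between $\phi_v$ and $\phi_{v'}$ is at least $\|v-v'\|/4$.

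For the candidates above, the fidelity of $\phi_{v(\rho')}$ with $\phi_{v(\rho)}$ is therefore at most $1-\Lambda/32$. Using Fact 2, estimate all these fidelities to within $\Lambda/100$, and discard every candidate whose estimate is below $1-\Lambda/64$. This keeps $\rho$ and removes at least a $\Lambda/8$ fraction of the far pairs. After $O(\log|\mathcal C|/\Lambda)$ stages no far pair remains. A union bound over the stages completes the proof. □

A distribution on pure states in dimension $d$ is a *2-design* if $\mathbb E\,\rho^{\otimes2}=(\mathbb I+\mathrm{SWAP})/(d(d+1))$. The next proof replaces the unknown state by a purification of its mean, in the spirit of the lazy sampling of random states in [24].

**Theorem 6** (Lower bounds). *Let $\mu$ be a finitely supported distribution on pure states with mean $\sigma$. The average counterfeiting probability $p$ of any single-copy algorithm with $T$ queries satisfies*
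$$\sqrt p\le2(T+1)^2\sqrt{\Lambda(\mu)}+\sqrt{\|\sigma\|}.$$
*If $\mu$ is a 2-design in dimension $d$, then $p\le4(T+1)^2/d$. In that case, every QLDP protocol with $\Delta\le1/5$ that learns the support of $\mu$ to error $1/2$ has $te^\varepsilon\ge d^{\Omega(1)}$ as $d\to\infty$.*

*Proof.* We approximate the algorithm's state by $K|\psi\rangle$, where $K=\sum_aK_a\otimes|a\rangle:A\to A\otimes R$ does not depend on $\psi$. Initially $K=\mathbb I\otimes|0\rangle$, and a gate $U$ replaces $K$ by $UK$. A query produces $K|\psi\rangle-2|\psi\rangle\otimes\Pi K[\rho]$, and we approximate it by the update
$$K\mapsto K-2\,\mathbb I\otimes\Pi K[\sigma].$$
In a basis diagonalizing $\Pi$, this replaces some $K_a$ by $K_a-2\mathrm{Tr}(K_a\sigma)\mathbb I$. It thus preserves $\mathrm{Tr}(\sigma K^\dagger K)=1$. By Cauchy–Schwarz, $\|K[\sigma]\|\le1$, so $\|K\|\le2j+1$ after $j$ queries.

Let $\epsilon_j=(\mathbb E\|K[\rho]-K[\sigma]\|^2)^{1/2}$, evaluated just after $U_j$. The next query adds at most $2\epsilon_j$ to the root mean square error. At the end, projecting $A$ onto $|\psi\rangle$ gives $K[\rho]$, which we replace by $K[\sigma]$ at cost $\epsilon_T$. Since $\mathbb E\|\langle\psi|_BK[\sigma]\|^2\le\|\sigma\|$,
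$$\sqrt p\le2\sum_{j<T}\epsilon_j+\epsilon_T+\sqrt{\|\sigma\|}.$$
The first claim follows from $\epsilon_j\le(2j+1)\sqrt{\Lambda(\mu)}$.

For a 2-design, $\sigma=\mathbb I/d$ and
$$\mathbb E|\mathrm{Tr}\,K_a(\rho-\sigma)|^2=\frac{|\mathrm{Tr}K_a|^2+\mathrm{Tr}K_a^\dagger K_a}{d(d+1)}-\frac{|\mathrm{Tr}K_a|^2}{d^2}\le\frac{\mathrm{Tr}(\sigma K_a^\dagger K_a)}d .$$
Thus $\epsilon_j\le1/\sqrt d$, which gives $\sqrt p\le2(T+1)/\sqrt d$. We also get $\Lambda(\mu)\le1/d$.

Finally, Theorem 2 turns a private learner into a coherent one with $q=\mathrm{poly}(t,e^\varepsilon)$ queries and success probability at least $5/12$. A hypothesis independent of $\rho$ succeeds with probability at most $4/(3d)$, by Markov's inequality. So (7) gives $q/\sqrt d\ge5/12-4/(3d)$. □

Grover search counterfeits with $O(\sqrt d)$ queries, so the bound for designs is tight. Stabilizer states form a 2-design [25]. They are therefore exponentially hard to learn privately in our range of $\delta$, although $O(m)$ copies suffice without privacy [26].

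Designs also show that Theorem 2 needs $n\delta$ to be small. A user who hands over her copy with probability $\delta$ is $(0,\delta)$-private. For $\delta=1/n$, the curator then obtains $\rho$ with constant probability. By (7), the output of a coherent algorithm has average fidelity at most $q/\sqrt d+1/d$ with $\rho$.

We close by comparing with the ordinary QSQ model. Let $V(\mu)$ be the largest variance of $\mathrm{Tr}(M\rho)$ over Hermitian contractions $M$. When the mean state is flat, bounds on $V(\mu)$, such as those in [3], transfer to private learning and to counterfeiting.

**Proposition 1.** *If $\sigma\le b\,\mathbb I/d$ in dimension $d$, then $V(\mu)\le\Lambda(\mu)\le9\sqrt{bV(\mu)}$.*

*Proof.* The first inequality is immediate, and we may assume $V=V(\mu)>0$. Let $u(K)\in L^2(\mu)$ be the function $\rho\mapsto\mathrm{Tr}\,K(\rho-\sigma)$. Splitting $K$ into Hermitian and anti-Hermitian parts gives $\|u\|^2\le2V$. The noncommutative little Grothendieck inequality [27] states that every linear map $u$ from matrices to a Hilbert space satisfies
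$$\sum_a\|u(K_a)\|^2\le\|u\|^2\Bigl(\Bigl\|\sum_aK_a^\dagger K_a\Bigr\|+\Bigl\|\sum_aK_aK_a^\dagger\Bigr\|\Bigr).$$
Suppose $\sum_aK_a^\dagger K_a\le\mathbb I$. Let $P$ project onto the eigenvalues of $\sum_aK_aK_a^\dagger$ above $\gamma=\sqrt{b/V}\ge1$. Its rank is at most $d/\gamma$, so Cauchy–Schwarz gives
$$\sum_a\|u(PK_a)\|^2\le\mathbb E\sum_a|\mathrm{Tr}(PK_a\rho)|^2\le\mathrm{Tr}(P\sigma)\le b/\gamma .$$
For the operators $(\mathbb I-P)K_a$, the inequality above gives the bound $2V(1+\gamma)\le4V\gamma$. Hence $\sqrt{\Lambda(\mu)}\le\sqrt{b/\gamma}+\sqrt{4V\gamma}=3(bV)^{1/4}$. □

Without flatness, ordinary queries can be exponentially weaker.

**Proposition 2.** *There are classes satisfying the conditions of Theorem 4 for which every adaptive QSQ learner with error $1/2$, $q$ queries and tolerance $\tau$ has $q/\tau^2\ge2^{\Omega(m)}$.*

*Proof.* Let $m=2k+1$ and $d=2^k$, padding with one qubit for even $m$. For a unit vector $\varphi\in\mathbb C^d$, put
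$$|\chi_\varphi\rangle=\bigl(|0\rangle|\varphi\rangle|0\rangle+|1\rangle|\varphi\rangle|\varphi\rangle\bigr)/\sqrt2 .$$
By Carathéodory's theorem, some distribution on at most $(2d+1)^8$ unit vectors matches all moments of degree at most eight of the uniform measure. Let $\mu$ be the induced distribution of $\chi_\varphi$, and let $\mathcal C_m$ be its support.

Measuring the first qubit yields two copies of $\varphi$ with probability $1/2$. Turning each into $|0\rangle|\varphi\rangle|0\rangle$ counterfeits with overall probability at least $1/8$. So item 4 of Theorem 4 holds.

For a Hermitian contraction $M$, the function $\langle\chi_\varphi|M|\chi_\varphi\rangle$ is a polynomial of degree at most four and is $4$-Lipschitz on the sphere. The spherical Poincaré inequality gives $V(\mu)=O(1/d)$. Direct averaging gives $\|\sigma\|\le1/(2d)$. By Chebyshev's inequality, answering every query by $\mathrm{Tr}(M\sigma)$ is valid except with probability $O(q/(\tau^2d))$. The resulting hypothesis is independent of the state and succeeds with probability $O(1/d)$. Hence $q/\tau^2=\Omega(d)$. □

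## 5 Discussion and future work

We have characterized local privacy with quantum messages and repeated access to the same copy, in a model that contains the extension proposed in [8]. For pure-state classes of polynomial description length, the classes that cannot be learned privately are exactly those that cannot be counterfeited in the sense of Theorem 4. The separation in Proposition 2 uses quantum messages and $\delta>0$. We do not claim a separation for trivial measurements with classical outcomes.

Several questions remain. Theorem 2 relies on privacy against entangled adversaries, and it does not cover the weaker definition of [9]. Its simulator comes from a duality argument, and we do not know whether an efficient private learner always yields an efficient counterfeiter. We also do not know whether the logarithm in the leakage is necessary. Finally, it would be interesting to relate counterfeiting from $k$ banknotes to private learning in which each user holds $k$ copies.

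## References

[1] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45(6), 1998.

[2] S. Arunachalam, A. B. Grilo, and H. Yuen. Quantum statistical query learning. arXiv:2002.08240, 2020.

[3] S. Arunachalam, V. Havlicek, and L. Schatzki. On the role of entanglement and statistics in learning. arXiv:2306.03161, 2023.

[4] V. Feldman. A general characterization of the statistical query complexity. In *COLT*, 2017.

[5] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM J. Comput.*, 40(3), 2011.

[6] M. Bun, J. Nelson, and U. Stemmer. Heavy hitters and the structure of local privacy. In *PODS*, 2018.

[7] S. Aaronson and G. N. Rothblum. Gentle measurement of quantum states and differential privacy. In *STOC*, 2019.

[8] A. Angrisani and E. Kashefi. Quantum local differential privacy and quantum statistical query model. arXiv:2203.03591, 2022.

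[9] C. Hirche, C. Rouzé, and D. Stilck França. Quantum differential privacy: An information theory perspective. arXiv:2202.10717, 2022.

[10] S. Bhalerao, T. Nuradha, and F. Leditzky. High quantum local differential privacy breaks entanglement. arXiv:2609.13418, 2026.

[11] C. Li, J. Guan, and M. Ying. Entanglement-assisted quantum differential privacy. arXiv:2611.25775, 2026.

[12] D. Alabi and E. T. Khabiboulline. Quantum advantage for two-party differential privacy. arXiv:2610.02113, 2026.

[13] S. Aaronson. Quantum copy-protection and quantum money. In *CCC*, 2009.

[14] Z. Hao, X. Li, Q. Liu, and W. Zhan. More is less: Optimal security for Haar quantum money and more. arXiv:2609.40184, 2026.

[15] S. Aaronson and P. Christiano. Quantum money from hidden subspaces. In *STOC*, 2012.

[16] E. Farhi, D. Gosset, A. Hassidim, A. Lutomirski, D. Nagaj, and P. Shor. Quantum state restoration and single-copy tomography. arXiv:0912.3823, 2009.

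[17] A. Brodutch, D. Nagaj, O. Sattath, and D. Unruh. An adaptive attack on Wiesner's quantum money. arXiv:1404.1507, 2014.

[18] Y. Aharonov, J. Anandan, and L. Vaidman. Meaning of the wave function. *Phys. Rev. A*, 47, 1993.

[19] S. Lloyd, M. Mohseni, and P. Rebentrost. Quantum principal component analysis. *Nature Physics*, 10, 2014.

[20] G. Gutoski and J. Watrous. Toward a general theory of quantum games. In *STOC*, 2007.

[21] J. Gao. Quantum union bounds for sequential projective measurements. *Phys. Rev. A*, 92, 2015.

[22] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond: Exponential improvements for quantum matrix arithmetics. In *STOC*, 2019.

[23] H.-Y. Huang, R. Kueng, and J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics*, 16, 2020.

[24] G. Alagic, C. Majenz, and A. Russell. Efficient simulation of random states and random unitaries. In *EUROCRYPT*, 2020.

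[25] R. Kueng and D. Gross. Qubit stabilizer states are complex projective 3-designs. arXiv:1510.02767, 2015.

[26] A. Montanaro. Learning stabilizer states by Bell sampling. arXiv:1707.04012, 2017.

[27] U. Haagerup. The Grothendieck inequality for bilinear forms on C\*-algebras. *Adv. Math.*, 56, 1985.
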